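# A SHORT CONVERGENCE PROOF FOR RELAXED ASYNCHRONOUS ITERATIONS FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained convergence proof for the asynchronous multisplitting relaxation method of Bai and Huang. The system matrix is an H-matrix with positive diagonal elements, the multisplitting is compatible with its comparison matrix, and the parameters of both sweeps satisfy $0\le\gamma\le\omega$ and $0<\omega\varphi_km_{kk}<2/(1+\rho)$, where $\rho$ is the spectral radius of the absolute Jacobi matrix. The proof recognizes each scalar update as a projected Jacobi step taken at an interpolated point. The original theorem is false as printed, because its bound on $\omega$ has a minimum in place of a maximum. Our range contains the corrected one, and the constant $2/(1+\rho)$ cannot be increased.

*Key words:* Linear complementarity problem, Matrix multisplitting, Asynchronous iteration, H-matrix, Weighted maximum norm.

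## 1. Introduction

Given $M=(m_{kj})\in R^{n\times n}$ and $q\in R^n$, the Linear Complementarity Problem (LCP) asks for a vector $z\in R^n$ with

$$Mz+q\ge0,\qquad z\ge0,\qquad z^T(Mz+q)=0 .$$

Projected relaxation methods for it were analysed by Mangasarian[16] and Ahn[1], and their multisplitting versions by Bai and Evans[2] and Bai, Evans and Wang[4]. Bai and Huang[5] introduced an asynchronous method with two relaxation sweeps, overlapping blocks, partial updates and unbounded delays. Their main result, Theorem 4.1 of [5], asserts its convergence for H-matrices with positive diagonal elements. Related methods and surveys can be found in [3, 6, 15].

The proof in [5] bounds the error of a sweep by a matrix expression involving the inverse of a triangular matrix. It takes the contraction property of this expression from [4], the solvability of the LCP from [2], and a lemma on delayed vectors from [7]. It then runs an induction over specially constructed blocks of iterations, with two further lemmas on the weights.

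In this paper we use one identity instead: every scalar update is a component of the projected Jacobi map, evaluated at a point whose entries lie between their old and new values. A sweep therefore inherits the contraction constant of that map, and a limit superior disposes of the delays. Triangular inverses, regular splittings, Perron–Frobenius theory and blocks of iterations are not needed. The only results we quote are Banach's fixed-point theorem and the convergence of the Neumann series.

The statement needs one correction. For each sweep, Theorem 4.1 of [5] assumes $0\le\gamma\le\omega$ and

$$0<\varphi_k\le 1/m_{kk}\quad(1\le k\le n),\qquad 0<\omega\le\frac1{\min_k\varphi_km_{kk}} . \tag{1.1}$$

Under these hypotheses the method can fail to converge (Example 5.1), so the printed statement cannot be proved. The minimum is presumably a misprint for a maximum, which gives $\omega\varphi_km_{kk}\le1$ for all $k$. We prove convergence in the strictly larger range $\omega\varphi_km_{kk}<2/(1+\rho)$, where $\rho<1$ is defined in Section 2, and we impose no other additional restriction. The same proof treats the extrapolated method of [5], for which the printed range of the extrapolation parameter is also too large (Example 5.2).

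Several ingredients are classical. The link between asynchronous convergence and weighted maximum norms is due to Chazan and Miranker[11], Baudet[8] and El Tarazi[13]. That Gauss–Seidel sweeps inherit a maximum-norm contraction is shown in Bertsekas and Tsitsiklis[10]. El Baz, Frommer and Spiteri[12] allow an operator to be evaluated at points subject only to a norm constraint. Our final step is a compressed form of the nested-box argument of Bertsekas[9], with the averaging constant used in [5]; compare also Lemma 3.2 of Feyzmahdavian and Johansson[14]. The simplification lies in the interpolation identity (4.5), which reduces all parameters $0\le\gamma\le\omega$ and all compatible multisplittings to the Jacobi case.

## 2. Preliminaries

Inequalities, absolute values and the positive part $x_+=\max\{0,x\}$ are taken entry by entry. Put $N=\{1,\dots,n\}$ and $e=(1,\dots,1)^T$. For a vector $v>0$, the weighted maximum norm is $\|x\|_v=\max_k|x_k|/v_k$.

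Write $M=D+B$ with $D=diag(M)$. Throughout, $M$ is an H-matrix with positive diagonal elements. This means that $m_{kk}>0$ for all $k$ and that the comparison matrix $\langle M\rangle=D-|B|$ has a nonnegative inverse. Let $\rho$ be the spectral radius of $D^{-1}|B|$. The vector $h=\langle M\rangle^{-1}e$ is positive and $D^{-1}|B|h=h-D^{-1}e<h$. Hence $D^{-1}|B|$ has norm less than one with respect to $\|\cdot\|_h$, and $\rho<1$.

The following facts about the projected Jacobi map are standard.

**Lemma 2.1.** *For each $r>\rho$ there is a vector $v>0$ with the following property. For every positive diagonal matrix $\Psi=diag(\psi_k)$, the fixed points of*

$$F(x)=\big(x-\Psi(Mx+q)\big)_+$$

*are exactly the solutions of the LCP, and, with $a_k=\psi_km_{kk}$,*

$$\|F(x)-F(x')\|_v\le\max_{k}\{|1-a_k|+ra_k\}\,\|x-x'\|_v\qquad(x,x'\in R^n).$$

*Proof.* The first assertion follows from $x-F(x)=\min\{x,\Psi(Mx+q)\}$. Take $v=\sum_{m\ge0}(r^{-1}D^{-1}|B|)^me$. Then $v\ge e$ and $|B|v\le rDv$. Since $|s_+-t_+|\le|s-t|$ for real $s,t$,

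$$|F(x)_k-F(x')_k|\le\big(|1-a_k|v_k+\psi_k(|B|v)_k\big)\|x-x'\|_v\le(|1-a_k|+ra_k)\,v_k\|x-x'\|_v .\qquad\square$$

## 3. Formulation of the Methods

We recall the methods of [5]. Let $J_1,\dots,J_\alpha$ be nonempty, possibly overlapping sets with union $N$. A multisplitting of $M$ consists of decompositions

$$M=D+L_i+U_i+W_i,\qquad i=1,\dots,\alpha,$$

and nonnegative diagonal matrices $E_i=diag(e_k^{(i)})$ with $\sum_iE_i=I$. The matrix $L_i=(l^{(i)}_{kj})$ is strictly lower triangular, $U_i=(u^{(i)}_{kj})$ is strictly upper triangular, and $W_i$ has zero diagonal. The entries of $L_i$, $U_i$ and $E_i$ vanish outside $J_i\times J_i$.

At step $p=0,1,2,\dots$, processor $i$ updates the components in a set $J_i(p)\subseteq J_i$. It reads component $k$ from the iterate with index $s_k^{(i)}(p)$. The schedule satisfies:

(a) each $k\in J_i$ belongs to $J_i(p)$ for infinitely many $p$;

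(b) $0\le s_k^{(i)}(p)\le p$, and $s_k^{(i)}(p)\to\infty$ as $p\to\infty$.

Put $N_k(p)=\{i: k\in J_i(p)\}$ and $s(p)=\min_{k,i}s_k^{(i)}(p)$, so that $s(p)\to\infty$. For $\nu=1,2$, let $\gamma_\nu\ge0$ and $\omega_\nu>0$ be parameters, and let $\Phi_\nu=diag(\varphi_k^{(\nu)})$ be a positive diagonal matrix.

**Method I.** Choose $z^0\in R^n$. At step $p$, processor $i$ forms the vector $x$ with $x_k=z_k^{s_k^{(i)}(p)}$ and sets $y_k=y'_k=x_k$ for $k\notin J_i(p)$. For $k\in J_i(p)$ in increasing order it computes

$$y_k=\Big(x_k-\varphi_k^{(1)}\Big[\gamma_1\sum_{j<k}l^{(i)}_{kj}(y_j-x_j)+\omega_1(Mx+q)_k\Big]\Big)_+ , \tag{3.1}$$

and then, for $k\in J_i(p)$ in decreasing order,

$$y'_k=\Big(y_k-\varphi_k^{(2)}\Big[\gamma_2\sum_{j>k}u^{(i)}_{kj}(y'_j-y_j)+\omega_2(My+q)_k\Big]\Big)_+ . \tag{3.2}$$

It returns $z^{p+1,i}=y'$. The next iterate is

$$z_k^{p+1}=\sum_{i\in N_k(p)}e_k^{(i)}z_k^{p+1,i}+\sum_{i\notin N_k(p)}e_k^{(i)}z_k^p,\qquad k\in N. \tag{3.3}$$

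**Method II.** Proceed as in Method I, but return $z^{p+1,i}=\beta y'+(1-\beta)x$, where $\beta>0$ is fixed.

## 4. Convergence Theory

Put $a_k^{(\nu)}=\omega_\nu\varphi_k^{(\nu)}m_{kk}$. We use the compatibility condition of [5],

$$\langle M\rangle=D-|L_i|-|U_i|-|W_i|,\qquad i=1,\dots,\alpha, \tag{4.1}$$

and the parameter range

$$0\le\gamma_\nu\le\omega_\nu,\qquad 0<a_k^{(\nu)}<\frac2{1+\rho},\qquad k\in N,\quad\nu=1,2. \tag{4.2}$$

Assuming (4.2), fix $r\in(\rho,1)$ so close to $\rho$ that $(1+r)a_k^{(\nu)}<2$ for all $k$ and $\nu$. Then

$$\theta_\nu:=\max_k\{|1-a_k^{(\nu)}|+ra_k^{(\nu)}\}<1 . \tag{4.3}$$

Let $v$ be the vector of Lemma 2.1, and write $\|\cdot\|=\|\cdot\|_v$. By that lemma, the maps

$$F_\nu(x)=\big(x-\omega_\nu\Phi_\nu(Mx+q)\big)_+,\qquad\nu=1,2,$$

are contractions with constants $\theta_\nu$. By Banach's theorem the LCP has a unique solution $z^*$, and both maps fix it.

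**Lemma 4.1.** *Assume (4.1) and (4.2). The vectors $x,y,y'$ of Method I satisfy*

$$|y_k-z_k^*|\le\theta_1v_k\|x-z^*\|,\qquad|y'_k-z_k^*|\le\theta_2v_k\|y-z^*\|,\qquad k\in J_i(p), \tag{4.4}$$

*and $\|y-z^*\|\le\|x-z^*\|$.*

*Proof.* We prove the first inequality by induction along the sweep. Fix $k\in J_i(p)$. For every $j<k$ we have $|y_j-z_j^*|\le v_j\|x-z^*\|$, either by the induction hypothesis or because $y_j=x_j$.

Condition (4.1) says that equality holds in the triangle inequality for $B=L_i+U_i+W_i$. Hence $l_{kj}^{(i)}$ lies between $0$ and $m_{kj}$. Since $0\le\gamma_1\le\omega_1$, we can write $\gamma_1l^{(i)}_{kj}=t_j\omega_1m_{kj}$ with $t_j\in[0,1]$ for $j<k$. Define

$$\xi_j=(1-t_j)x_j+t_jy_j\quad(j<k),\qquad\xi_j=x_j\quad(j\ge k).$$

The square bracket in (3.1) equals $\omega_1(M\xi+q)_k$, and $\xi_k=x_k$. Therefore

$$y_k=F_1(\xi)_k . \tag{4.5}$$

By convexity $\|\xi-z^*\|\le\|x-z^*\|$, so

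$$|y_k-z_k^*|=|F_1(\xi)_k-F_1(z^*)_k|\le\theta_1v_k\|x-z^*\| .$$

This completes the induction. The components outside $J_i(p)$ are unchanged, so $\|y-z^*\|\le\|x-z^*\|$. The same argument, with the order of the indices reversed and with $U_i,F_2$ in place of $L_i,F_1$, proves the second inequality. $\square$

**Theorem 4.1.** *Let $M$ be an H-matrix with positive diagonal elements, let its multisplitting satisfy (4.1), and let the parameters satisfy (4.2). Then, for every $z^0\in R^n$ and every schedule satisfying (a) and (b), Method I converges to the unique solution $z^*$ of the LCP.*

*Proof.* Put $R_p=\max_{s(p)\le t\le p}\|z^t-z^*\|$. Every vector $x$ read at step $p$ satisfies $\|x-z^*\|\le R_p$. Thus Lemma 4.1 gives, with $\theta=\theta_2<1$,

$$|z_k^{p+1,i}-z_k^*|\le\theta R_pv_k,\qquad i\in N_k(p). \tag{4.6}$$

Let $e_{\min}$ be the least positive weight $e_k^{(i)}$, and put $\Gamma=1-(1-\theta)e_{\min}<1$. Call $k$ *active* at step $p$ if $c:=\sum_{i\in N_k(p)}e_k^{(i)}$ is positive. If $k$ is not active, then $z_k^{p+1}=z_k^p$. If it is active, then $c\ge e_{\min}$, and (3.3) and (4.6) give

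$$|z_k^{p+1}-z_k^*|\le(c\theta+1-c)R_pv_k\le\Gamma R_pv_k . \tag{4.7}$$

In particular $\|z^{p+1}-z^*\|\le R_p$, so by induction $\ell:=\limsup_p\|z^p-z^*\|\le\|z^0-z^*\|<\infty$.

Take any $R>\ell$. Since $s(p)\to\infty$, we have $R_p\le R$ for all large $p$. Each $k$ is active infinitely often, by (a) and $\sum_ie_k^{(i)}=1$, and $z_k^p$ changes only when $k$ is active. Hence (4.7) gives $|z_k^p-z_k^*|\le\Gamma Rv_k$ for all large $p$ and all $k$, so $\ell\le\Gamma R$. Letting $R\downarrow\ell$ yields $\ell\le\Gamma\ell$, and therefore $\ell=0$. $\square$

Since $2/(1+\rho)>1$, this theorem contains Theorem 4.1 of [5] with the minimum in (1.1) replaced by a maximum. It contains the printed statement itself whenever $\varphi_k^{(\nu)}m_{kk}$ does not depend on $k$. The assumption $\varphi_k^{(\nu)}\le1/m_{kk}$ is not needed. For $\Phi_1=\Phi_2=D^{-1}$ the range becomes $0\le\gamma_\nu\le\omega_\nu$, $0<\omega_\nu<2/(1+\rho)$. This is Theorem 4.3(1) of [5] without its upper endpoint, where convergence can fail.

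For the extrapolated method, put $\sigma_\nu=\max_k\{|1-a_k^{(\nu)}|+\rho a_k^{(\nu)}\}$. When all $a_k^{(\nu)}\le1$, this is the number $\sigma(\omega_\nu,\Phi_\nu)$ of [5].

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, Method II converges to $z^*$ for every $z^0\in R^n$ if*

$$0<\beta<\frac2{1+\sigma_2}.$$

*If every nonempty set $J_i(p)$ equals $N$, it suffices that $0<\beta<2/(1+\sigma_1\sigma_2)$.*

*Proof.* By Lemma 4.1, inequality (4.6) holds for Method II with $\theta=|1-\beta|+\beta\theta_2$. If every nonempty $J_i(p)$ equals $N$, then (4.4) gives $\|y-z^*\|\le\theta_1\|x-z^*\|$ for each processor that makes an update, and we may take $\theta=|1-\beta|+\beta\theta_1\theta_2$. Since $\theta_\nu\to\sigma_\nu<1$ as $r\downarrow\rho$, in either case we can choose $r$ so that $\theta<1$. The rest of the proof of Theorem 4.1 uses only (3.3) and (4.6), and applies unchanged. $\square$

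## 5. Numerical Examples

Two exactly computable examples show that the corrections to [5] are necessary. In both we take

$$\alpha=1,\quad J_1=N,\quad E_1=I,\quad L_1=U_1=0,\quad W_1=B,\quad\gamma_1=\gamma_2=0,$$

so (4.1) holds.

**Example 5.1.** Let $0\le\rho<1$, $a\ge2/(1+\rho)$ and $0<\varepsilon\le1$. Take

$$M=\begin{pmatrix}1&\rho&0\\ \rho&1&0\\0&0&1\end{pmatrix},\qquad q=-e,\qquad\Phi_1=\Phi_2=diag(1,1,\varepsilon),\qquad\omega_1=\omega_2=a,$$

with $J_1(p)=N$ and $s_k^{(1)}(p)=p$. The spectral radius of $D^{-1}|B|$ is $\rho$, and $z_1^*=z_2^*=1/(1+\rho)$. If the first two components have a common value $t$, each sweep replaces it by

$$f(t)=\big(t-a((1+\rho)t-1)\big)_+ .$$

Now $f(0)=a$ and $f(a)=\big(a(2-a(1+\rho))\big)_+=0$. Starting from $z^0=0$, Method I therefore gives $z_1^p=z_2^p=0$ for all $p$, and does not converge to $z^*$.

For $\varepsilon\le1/a$, all the printed hypotheses of Theorem 4.1 of [5] hold, including (1.1). For $\varepsilon=1$ and $a=2/(1+\rho)$, those of Theorem 4.3(1) of [5] hold. The example also shows, for every $\rho\in[0,1)$, that the bound $2/(1+\rho)$ in (4.2) can be neither increased nor made non-strict.

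**Example 5.2.** Let $0<\rho<1$ and take

$$M=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad q=-(1-\rho)e,\qquad\Phi_1=\Phi_2=I,\qquad\omega_1=\omega_2=1,\qquad\beta=\frac2{1+\rho}.$$

Then $z^*=e$ and $\sigma_1=\sigma_2=\rho$. Let $J_1(p)=\{1\}$ for even $p$ and $J_1(p)=\{2\}$ for odd $p$, and let $s_k^{(1)}(p)=2\lfloor p/2\rfloor$. When component $k$ is updated and $j$ is the other index, the two sweeps give $y'_k=y_k=(\rho x_j+1-\rho)_+$. From $z^0=(2,0)^T$, Method II produces the cycle

$$(2,0)^T,\quad(0,0)^T,\quad(0,2)^T,\quad(2,2)^T,\quad(2,0)^T,\quad\dots$$

Here $\beta=2/(1+\sigma_2)$, so the first bound of Theorem 4.2 is sharp for this problem. Moreover $\beta<2/(1+\sigma_1\sigma_2)$, which is the range asserted for all schedules in Theorems 4.2 and 4.3(2) of [5]. That range fails because the first sweep does not contract the components outside $J_i(p)$, so the two contraction constants cannot in general be multiplied.
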